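# Class-by-class closure bounds for Littlestone dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known closure bounds for the Littlestone dimension describe the worst classes of a given dimension. We ask what happens for a *given* class $\mathcal H$ of finite Littlestone dimension. Suppose $k$ experts from $\mathcal H$, each reading its own feature of the input, are combined by an arbitrary Boolean rule. We show that the largest possible Littlestone dimension of the result is
$$rk\log(rk\log k)+k\log(w/r!)+o(k),$$
where $w\binom nr$ is the leading term of the thicket shatter function of $\mathcal H$. Thus the counting argument of Ghazi, Golowich, Kumar and Manurangsi, applied with the shatter function of the class itself, loses only an additive $o(k)$ for every class. We also obtain the first three terms of the worst-case closure bound, which was previously known up to a factor of 2.

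## 1 Introduction

Suppose that $k$ experts are drawn from binary hypothesis classes $\mathcal H_1,\dots,\mathcal H_k$ and that their predictions are merged by a rule $G:\{0,1\}^k\to\{0,1\}$. Each expert may see the input through its own fixed feature map. We write $L(\mathcal H_1,\dots,\mathcal H_k)$ for the largest Littlestone dimension of the merged class, over all rules and feature maps (Definition 2.3). Our question is how this quantity depends on the classes themselves: which parameter of a class determines the cost of aggregating it?

Earlier work treats the worst case over classes of dimension at most $d$. Dudley [Dud78] obtained $O(dk\log k)$ for the VC dimension by multiplying shatter functions. For the Littlestone dimension [Lit88], Ghazi et al. [GGKM20] reached the same bound by multiplying 0-covering numbers, improving on Alon et al. [ABMS20]. Auer and Long [AL99] had proved a bound of this order in the language of mistake bounds. The best results we know of are due to Geneson and Tang [GT24]: an upper bound of $(1+o(1))dk\log k$ and, for $k$ a power of two, classes that achieve $\frac12dk\log k$. (Logarithms are to base 2.) We determine the answer for all classes, up to an additive $o(k)$:

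1. If the thicket shatter function of $\mathcal H$ grows like $w\binom nr$, then for $k$ experts from $\mathcal H$,
$$L(\mathcal H,\dots,\mathcal H)=rk\log(rk\log k)+k\log(w/r!)+o(k).$$
Every nonempty class of finite Littlestone dimension has such a pair $(r,w)$. A similar formula holds for mixtures of classes, and the parity rule always attains it (Proposition 2.6).
2. The worst case over classes of Littlestone dimension at most $d$ is
$$dk\log k+dk\log\log k+k\log(d^d/d!)+o(dk)$$
as $k\to\infty$, uniformly in $d$ (Proposition 3.1).
3. Counting is not this accurate for the VC dimension. There it overestimates the second-order term already for the class of singletons (Observation 3.2).

## 2 Closure bounds for fixed classes

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$. For $\mathcal F\subseteq\{0,1\}^X$, let $\mathcal F_{x,b}=\{f\in\mathcal F:f(x)=b\}$. For classes on a common domain, $G(\mathcal H_1,\dots,\mathcal H_k)$ is the set of functions $x\mapsto G(h_1(x),\dots,h_k(x))$ with $h_i\in\mathcal H_i$.

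A *tree* $\mathbf x$ of depth $n$ is a complete binary tree with $2^n$ leaves whose internal nodes carry points of $X$. A function $f$ determines a root-to-leaf path, which leaves a node carrying $x$ in direction $f(x)$. Let $\rho(\mathcal F,\mathbf x)$ count the paths determined by members of $\mathcal F$.

The *thicket shatter function* [Bha21] is $\rho_{\mathcal F}(n)=\max_{\mathbf x}\rho(\mathcal F,\mathbf x)$, where the maximum is over trees of depth $n$. It is nondecreasing and satisfies
$$\rho_{\mathcal F}(n)=\max_{x\in X}\big(\rho_{\mathcal F_{x,0}}(n-1)+\rho_{\mathcal F_{x,1}}(n-1)\big).\tag{1}$$
The *Littlestone dimension* $\operatorname{Ldim}(\mathcal F)$ is the largest $n$ with $\rho_{\mathcal F}(n)=2^n$. We set $\operatorname{Ldim}(\emptyset)=-1$.

A *0-cover* of $\mathcal F$ on $\mathbf x$ is a set of $\{0,1\}$-labelings of the internal nodes such that, for each $f\in\mathcal F$ and each root-to-leaf path, some labeling agrees with $f$ along that path. The least size of a 0-cover is denoted $\mathcal N_0(\mathcal F,\mathbf x)$. We use two known facts.

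**Lemma 2.1** ([RST15], [Bha21]). *If $\operatorname{Ldim}(\mathcal F)\le d$, then $\rho_{\mathcal F}(n)\le\sum_{i\le d}\binom ni$.*

**Lemma 2.2** ([GGKM20], Lemma 2.7 and the proof of Proposition 2.3). *For every tree $\mathbf x$,*
$$\rho(\mathcal F,\mathbf x)\le\mathcal N_0(\mathcal F,\mathbf x)\qquad\text{and}\qquad\mathcal N_0(G(\mathcal H_1,\dots,\mathcal H_k),\mathbf x)\le\prod_i\mathcal N_0(\mathcal H_i,\mathbf x).$$

We add to each domain a symbol $\bot$, standing for a missing feature, on which every hypothesis is 0. By (1) and monotonicity, this does not change the thicket shatter function.

**Definition 2.3.** A *copy* of $\mathcal H\subseteq\{0,1\}^X$ on a set $Y$ is a class $\{h\circ\phi:h\in\mathcal H\}$, where $\phi:Y\to X\cup\{\bot\}$. Let $L(\mathcal H_1,\dots,\mathcal H_k)$ be the maximum of $\operatorname{Ldim}(G(\mathcal H'_1,\dots,\mathcal H'_k))$ over all rules $G$ and all copies $\mathcal H_i'$ of $\mathcal H_i$ on a common set.

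One admissible choice is the *parity class* $\mathcal H_1\oplus\dots\oplus\mathcal H_k$. If $\mathcal H_i$ has domain $X_i$, it consists of the functions
$$(x_1,\dots,x_k)\mapsto h_1(x_1)\oplus\dots\oplus h_k(x_k),\qquad h_i\in\mathcal H_i,$$
on $\prod_i(X_i\cup\{\bot\})$.

### 2.2 Sharp bounds

The parameters in our formula are witnessed by the following finite classes.

**Definition 2.4.** Fix a positive integer $M$. The *$(r,w)$-systems of width $M$* are built by three rules.

- A single hypothesis is a $(0,1)$-system.
- *Fork.* Suppose that, for some point $x$ and each $b\in\{0,1\}$, $S_b$ is an $(r,w_b)$-system whose members take the value $b$ at $x$. Then $S_0\cup S_1$ is an $(r,w_0+w_1)$-system, with *branches* $S_0,S_1$.
- *Star.* Suppose that $S_1,\dots,S_M$ are $(r-1,w)$-systems, $x_1,\dots,x_M$ are points and $b$ is a bit, with $h(x_{t'})=b\oplus\mathbb 1[t=t']$ for all $t,t'\in[M]$ and $h\in S_t$. Then $\bigcup_tS_t$ is an $(r,w)$-system, with *spokes* $S_t$ and *default bit* $b$.

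We call $r$ the *rank* of the system. The next lemma is proved in Section 2.4.

**Lemma 2.5.** *For every nonempty class $\mathcal H$ of finite Littlestone dimension there are integers $r=r(\mathcal H)\ge0$ and $w=w(\mathcal H)\ge1$ such that $\mathcal H$ contains an $(r,w)$-system of every width, and*
$$\rho_{\mathcal H}(n)=w\binom nr+O(n^{r-1}).$$

The exponent $r(\mathcal H)$ is Bhaskar's *thicket density*. Its integrality is due to Freitag and Mubayi and, independently, to Bhaskar, who identified it with Shelah's $\omega$-rank (see [Bha21]). Systems are modeled on the notions of rank and multiplicity in stability theory. We can now state the main result, with the convention $0\log0=0$.

**Proposition 2.6.** *Fix a finite collection $\mathscr C$ of nonempty classes of finite Littlestone dimension. Let $\mathcal H_1,\dots,\mathcal H_k\in\mathscr C$, with repetitions allowed, and put $R=\sum_ir(\mathcal H_i)$. Then, as $k\to\infty$, both $L(\mathcal H_1,\dots,\mathcal H_k)$ and $\operatorname{Ldim}(\mathcal H_1\oplus\dots\oplus\mathcal H_k)$ equal*
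$$R\log(R\log k)+\sum_{i=1}^k\log\frac{w(\mathcal H_i)}{r(\mathcal H_i)!}+O\!\left(\frac{k\log\log k}{\log k}\right).\tag{2}$$
*The implied constant depends only on $\mathscr C$.*

The table gives some examples with $k$ experts from one class.

| $\mathcal H$ | $\operatorname{Ldim}(\mathcal H)$ | $(r,w)$ | $L(\mathcal H,\dots,\mathcal H)$, up to $o(k)$ |
|---|---|---|---|
| subsets of $[d]$ | $d$ | $(0,2^d)$ | $dk$ |
| singletons in $\mathbb N$ | $1$ | $(1,1)$ | $k\log(k\log k)$ |
| the union of these two classes | $\ge d$ | $(1,1)$ | $k\log(k\log k)$ |
| subsets of $\mathbb N$ of size at most $d$ | $d$ | $(d,1)$ | $dk\log(dk\log k)-k\log d!$ |

In particular, the Littlestone dimension of a class does not determine even the order of growth. The upper bound in (2) also applies when all experts read the same feature. The lower bound needs separate features: with a common feature, $k$ singletons give dimension at most $k$.

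For the upper bound we need to multiply thicket shatter functions. On a fixed tree, $\rho$ can be exponentially smaller than $\mathcal N_0$ [GGKM20, Proposition 2.8]. However, the pairing argument used in [RST15] to prove Lemma 2.1 shows that the gap disappears after maximizing over trees.

**Lemma 2.7.** *If $\mathbf x$ has depth $n\ge1$, then $\mathcal N_0(\mathcal F,\mathbf x)\le\rho_{\mathcal F}(n)$. Consequently,*
$$\rho_{G(\mathcal H_1,\dots,\mathcal H_k)}(n)\le\prod_i\rho_{\mathcal H_i}(n).$$

*Proof.* The case $n=1$ is immediate. For $n>1$, let $x$ be the point at the root and fix $b\in\{0,1\}$. By induction, $\mathcal F_{x,b}$ has a 0-cover on each of the two subtrees of the root that can be written as a list of length $\rho_{\mathcal F_{x,b}}(n-1)$, allowing repetitions. For each $j$, join the $j$th entries of the two lists under a root labeled $b$. The resulting labelings cover $\mathcal F_{x,b}$ on $\mathbf x$.

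Summing over $b$ and using (1) proves the first claim. The second then follows from Lemma 2.2. ∎

*Proof of the upper bound in Proposition 2.6.* Passing to a copy cannot increase $\rho$. So if an aggregate of copies shatters a tree of depth $N$, Lemma 2.7 gives
$$N\le\sum_i\log\rho_{\mathcal H_i}(N).\tag{3}$$
By Lemma 2.5, $N\le R\log(N+1)+O(k)$. Since $R=O(k)$, we get $N=O(k\log k)$. Substituting back gives
$$N\le N':=\lceil R\log k+Ck\log\log k\rceil$$
for a constant $C\ge1$. By (3), monotonicity and Lemma 2.5,
$$N\le R\log N'+\sum_i\log\frac{w(\mathcal H_i)}{r(\mathcal H_i)!}+O(k/N').$$
Finally, $\log(1+u)\le u\log e$ gives $R\log N'\le R\log(R\log k)+O(k\log\log k/\log k)$. ∎

### 2.3 Lower bound for the parity rule

Consider the game in which an adversary repeatedly asks a question $(x_1,\dots,x_k)$ and receives an arbitrary bit as the answer. Suppose the adversary has a strategy that always asks at least $N$ questions and ends with a tuple $(h_1,\dots,h_k)$ whose parity function agrees with all the answers. Then the first $N$ rounds of the strategy form a shattered tree.

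The idea is easiest to see for singletons. When one expert departs from its default prediction, its identity is worth about $\log k$ questions, by binary search. The *time* of the departure should be worth a further $\log\log k$. But a question about a rare event is too unbalanced to be used in a complete tree. We therefore add such questions, modulo 2, to questions about the identities of earlier departures. A covering code ensures that every string of answers has an explanation, much as in the pathological liar game [EPY05].

The covering lemma we need is the standard random-translates argument (see [CHLL97]).

**Lemma 2.8.** *Let $n\ge1$ and let $E\subseteq\mathbb F_2^n$ be nonempty.*

1. *Let $A_1,\dots,A_m$ be disjoint finite sets with $|E|\prod_j|A_j|\ge n2^n$. There are vectors $v_i\in\mathbb F_2^n$, for $i\in\bigcup_jA_j$, such that every vector of $\mathbb F_2^n$ equals $z+v_{i_1}+\dots+v_{i_m}$ for some $z\in E$ and $i_j\in A_j$.*
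2. *For some $s\ge\log|E|-\log n-1$, a linear map sends $E$ onto $\mathbb F_2^s$.*

*Proof.* If a set misses a fraction $\beta$ of $\mathbb F_2^n$, the union of $g$ independent random translates of it misses an expected fraction $\beta^g$. Start from $E$ and apply this with $g=|A_1|,\dots,|A_m|$ in turn. For some choice of translates, the fraction missed is at most
$$(1-|E|2^{-n})^{\prod_j|A_j|}\le e^{-n}<2^{-n},$$
so it is zero. This proves the first part.

For the second part, take $m=\lceil\log(n2^n/|E|)\rceil$ sets of size 2. Let $U$ be the span of the $m$ differences between paired vectors. Then $E+U=\mathbb F_2^n$, so the quotient map by $U$ has the required property. ∎

For the rest of this subsection, $k$ is large in terms of $\mathscr C$. Let $K\ge2$ be an integer bounding $r(\mathcal H)$ and $w(\mathcal H)$ for all $\mathcal H\in\mathscr C$.

The adversary keeps an $(r_i,w_i)$-system $S_i\subseteq\mathcal H_i$ of width $k^2$ in each coordinate $i$, together with its construction. Initially $(r_i,w_i)=(r(\mathcal H_i),w(\mathcal H_i))$, as Lemma 2.5 permits. A coordinate is called a fork or a star according to the last rule used to build $S_i$. A *move* replaces $S_i$ by one of its branches or spokes. We track the total rank and a potential:
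$$Q=\sum_ir_i,\qquad\Psi=\log\Big(Q!\prod_i\frac{w_i}{r_i!}\Big).$$

A question *probes* a fork or a spoke by placing the associated point in that coordinate. Coordinates that are not probed receive $\bot$. When spokes are probed, we correct the answer by adding the default bits of their stars modulo 2. A tuple in $\prod_iS_i$ then agrees with the answer exactly when the corrected answer is the parity of the number of $h_i$ that lie in a probed spoke.

**Lemma 2.9.** *Suppose $q\ge1$ coordinates are forks. By probing and moving only these coordinates, the adversary can eliminate all forks without changing any rank, so that:*

1. *every tuple in the new product $\prod_iS_i$ agrees with the answers to these questions; and*
2. *the number of questions is at least the decrease in $\Psi$, minus $O(\log(q+1))$.*

*Proof.* Index the simultaneous choices of branches by $u\in\mathbb F_2^q$. Let $\pi(u)$ be the product, over the $q$ forks, of the ratio of the new value of $w_i$ to the old one. Then $\pi$ is a probability distribution, $\pi(u)\ge K^{-q}$, and choosing $u$ decreases $\Psi$ by $-\log\pi(u)$.

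Partition $\mathbb F_2^q$ according to the value of $\lfloor-\log\pi(u)\rfloor$. Some part $E$ has probability at least $1/(1+q\log K)$. Probabilities within $E$ differ by a factor of at most 2, so
$$-\log\pi(u)\le\log|E|+O(\log(q+1))\qquad\text{for all }u\in E.$$

Take the linear map from Lemma 2.8(2). For each row of its matrix, ask the question that probes the forks in the support of that row. There are at least $\log|E|-\log q-1$ questions, and some $u\in E$ produces the answers received. Move into the branches given by $u$.

Repeat while forks remain. Each move decreases the corresponding $w_i$, so at most $K$ repetitions are needed. ∎

*Proof of the lower bound in Proposition 2.6.* Put $m=\lceil\log k\rceil$ and $p=\lceil3\log m\rceil$. The adversary first applies Lemma 2.9, if there are forks. It then plays phases for as long as $Q\ge k/m^2$. Each phase decreases $Q$ by $m$.

Every spoke of a current star is *fresh*, *marked* or *discarded*. All spokes are fresh when the star is first reached. The following invariant holds between phases.

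> There are no forks. There is a set $I$ of star coordinates with $\sum_{i\notin I}r_i\le3Q/m^2$. Each coordinate in $I$ has $m$ marked spokes, numbered $1,\dots,m$, and no other spokes are marked. Moreover:
>
> $(*)$ Let $i_1,\dots,i_m\in I$ be distinct. Suppose a tuple in $\prod_iS_i$ has $h_{i_j}$ in marked spoke $j$ for each $j$, and has $h_i$ in a fresh spoke for every other star coordinate $i$. Then it agrees with all answers so far.

Before the first phase, let $I$ consist of all star coordinates and mark any $m$ spokes in each. The invariant holds by Lemma 2.9. A phase has three steps.

**Step 1: locating the departures.** Put $\theta=(1-1/m)Q/2^p$. A *group* is a set of $\lceil\theta/a\rceil$ coordinates of $I$ that all have the same rank $a$. Its total rank is at most $\theta+K$.

For $j=1,\dots,m$ in turn, choose $2^p$ disjoint groups that avoid the previously selected groups $A_1,\dots,A_{j-1}$, and index them by $\{0,1\}^p$. Ask $p$ questions. The $s$th question probes marked spoke $j$ in every coordinate of every group whose index has $s$th bit 1. Select as $A_j$ the group whose index is the string of corrected answers, and let $a_j$ be the common rank of its members.

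We check that enough groups exist. Since $Q\ge k/m^2$ and $m^3\le2^p\le2m^3$, for large $k$ we have
$$\theta+K\le\Big(1-\frac1m+\frac1{m^2}\Big)\frac Q{2^p},\qquad m(\theta+K)\le\frac{2Q}{m^2}.\tag{4}$$
The available coordinates therefore have total rank at least $(1-5/m^2)Q$. Forming groups greedily wastes total rank less than $\theta$ for each of the at most $K$ values of $a$. So the number of groups is at least
$$\frac{(1-5/m^2)Q}{\theta+K}-K\ge2^p\Big(1+\frac1{2m}\Big)-K\ge2^p.$$

In a tuple described by $(*)$, the only coordinate lying in its marked spoke $j$ is $i_j$. Hence, after Step 1, the conclusion of $(*)$ still holds whenever $i_j\in A_j$ for all $j$.

**Step 2: creating new departures.** Put $A=\bigcup_jA_j$ and $\Lambda=\sum_j\log|A_j|$. Since $\theta/K\le|A_j|\le k$,
$$m\log k-O(m\log m)\le\Lambda\le m\log k.$$
Define
$$\ell=\lfloor\Lambda\rfloor,\qquad n=\Big\lfloor\Lambda+\log\binom\ell m-\log(2\Lambda)\Big\rfloor.$$
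We have $\binom\ell m\ge(\ell-m)^m/m!$ and $\ell-m=(1-O(\log m/m))\,m\log k$. Stirling's formula then gives
$$n\ge\Lambda+m\log(e\log k)-O(\log m).\tag{5}$$
Also $\log\binom\ell m=O(m\log m)$. Thus $\ell\le n\le2\Lambda$ for large $k$, and
$$\binom nm2^\Lambda\ge\binom\ell m2^\Lambda\ge2\Lambda\cdot2^n\ge n2^n.$$
We may therefore apply Lemma 2.8(1) to the set $E$ of vectors of Hamming weight $m$. This gives vectors $v_i\in\mathbb F_2^n$ for $i\in A$.

Let $I'$ be the set of all star coordinates outside $A$. In each of them, reserve $n$ fresh spokes and number these $1,\dots,n$. Ask $n$ questions, where question $t$ probes

- reserved spoke $t$ in every coordinate of $I'$, and
- marked spoke $j$ in every coordinate $i\in A_j$ with $v_i(t)=1$, for each $j$.

Write the string of corrected answers as
$$z+v_{i_1}+\dots+v_{i_m},\qquad i_j\in A_j,$$
where $z$ has support $\{t_1<\dots<t_m\}$. Move each coordinate $i_j$ into its marked spoke $j$, and discard the marked spokes of all other coordinates. Then, in every coordinate of $I'$, make reserved spoke $t_j$ the new marked spoke $j$ for each $j$, and discard the other reserved spokes.

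**Step 3: removing forks.** Apply Lemma 2.9 to those of $i_1,\dots,i_m$ that have become forks.

**The invariant is restored with $I'$ in place of $I$.** By (4), the total rank outside $I'$ is at most $2Q/m^2\le3(Q-m)/m^2$, where $Q$ is the value at the start of the phase.

Now take a tuple described by $(*)$ for the new state. Its entry $h_{i_j}$ lies in the old marked spoke $j$. In every other coordinate that was a star at the start of the phase, its entry lies in a spoke that was fresh at that time. So the tuple agrees with all answers through Step 1.

On question $t$ of Step 2, the coordinates in $A$ contribute $\sum_jv_{i_j}(t)$ and those in $I'$ contribute $z(t)$. So the tuple agrees with these answers too. It agrees with the answers of Step 3 by Lemma 2.9.

There are at most $Kk/m$ phases, and each uses at most $2m\log k$ fresh spokes of any star. Since $m+2Kk\log k<k^2$, fresh spokes never run out. After the last phase, $I$ has total rank at least $(k/m^2-m)/2$, so $|I|\ge m$. Hence $(*)$ supplies a tuple that agrees with all the answers. If no phase was played, Lemma 2.9 supplies one.

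**Counting the questions.** Consider a phase that starts with total rank $Q$. The moves in Step 2 decrease $\Psi$ by
$$\log\frac{Q(Q-1)\cdots(Q-m+1)}{a_1\cdots a_m}\le\sum_j\log\frac Q{a_j}.$$
On the other hand, $2^p|A_j|\ge(1-1/m)Q/a_j$, so
$$mp+\Lambda\ge\sum_j\log\frac Q{a_j}-O(1).$$
Steps 1 and 2 ask $mp+n$ questions. By (5) and Lemma 2.9, the number of questions in the whole phase is therefore at least
$$(\text{decrease in }\Psi)+m\log(e\log k)-O(\log m).\tag{6}$$

At the start of the game,
$$\Psi\ge R\log(R/e)+\sum_i\log\frac{w(\mathcal H_i)}{r(\mathcal H_i)!}.$$
At the end, $Q<k/m^2$ and every coordinate of rank 0 has $w_i=1$. Hence $\Psi\le Q\log Q+Q\log K=O(k/m)$.

The number of phases lies between $(R-k/m^2)/m$ and $Kk/m$, and the initial use of Lemma 2.9 loses $O(\log k)$. Summing (6), the adversary always asks at least
$$R\log(R/e)+\sum_i\log\frac{w(\mathcal H_i)}{r(\mathcal H_i)!}+R\log(e\log k)-O\Big(\frac{k\log m}m\Big)$$
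questions. This is (2). ∎

### 2.4 Systems vs. thicket shatter function

It remains to prove Lemma 2.5. We show that systems force the shatter function to be large, and that their absence forces it to be small.

**Lemma 2.10.** *If $S$ is an $(r,w)$-system of width $M$ and $w-1\le n\le M$, then $\rho_S(n)\ge w\binom{n-w+1}r$.*

*Proof.* We induct on the construction of $S$. The case of a single hypothesis is trivial. At a fork, ask its point. Since $w_0,w_1\le w-1$, this gives at least
$$\sum_bw_b\binom{n-w_b}r\ge w\binom{n-w+1}r$$
paths. At a star, ask $x_1,x_2,\dots$ until an answer differs from the default bit, and then continue inside the corresponding spoke. This gives at least
$$\sum_{t=1}^{n-w+1}w\binom{n-t-w+1}{r-1}=w\binom{n-w+1}r$$
paths. ∎

Fix a width $M$. Let $\mu_r(\mathcal F)$ be the supremum of those $w$ for which $\mathcal F$ contains an $(r,w)$-system, or 0 if there are none. By induction on its construction, an $(r,w)$-system has exactly $wM^r$ members and contains an $(r,w')$-system for every $1\le w'\le w$. The fork rule gives $\mu_0(\mathcal F)=|\mathcal F|$ and
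$$\mu_r(\mathcal F)\ge\mu_r(\mathcal F_{x,0})+\mu_r(\mathcal F_{x,1}).\tag{7}$$

**Lemma 2.11.** *If $\operatorname{Ldim}(\mathcal F)\le d$ and $\mu_r(\mathcal F)\le w$, then for all $n\ge0$,*
$$\rho_{\mathcal F}(n)\le w\binom nr+C(n+1)^{r-1},$$
*where $C$ depends only on $d,r,w,M$, and $C=0$ when $r=0$.*

*Proof.* If $r=0$, then $|\mathcal F|\le w$ and the claim holds. For $r\ge1$ we induct on $d$, for all $r$ and $w$ simultaneously. If $d=0$, then $|\mathcal F|\le1$ and $C=1$ works.

Let $d\ge1$ and fix a tree of depth $n$. We follow a path in it, starting with $V_0=\mathcal F$. At the $t$th node, which carries a point $x_t$, choose $b_t$ so that
$$F_t:=(V_{t-1})_{x_t,1-b_t}$$
has Littlestone dimension at most $d-1$. This is possible because otherwise $\operatorname{Ldim}(V_{t-1})\ge d+1$. Put $V_t=(V_{t-1})_{x_t,b_t}$ and continue in direction $b_t$. The number of paths determined by $\mathcal F$ is at most
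$$1+\sum_{t=1}^n\rho_{F_t}(n-t).\tag{8}$$

Let $u_t=\mu_r(V_t)$. Then $w\ge u_0\ge\dots\ge u_n$, and (7) gives $\mu_r(F_t)\le u_{t-1}-u_t$. Call $t$ *exceptional* if $\mu_{r-1}(F_t)>u_{t-1}$. We claim that the number of exceptional indices is bounded in terms of $d,r,w,M$.

It suffices to bound the number of exceptional $t$ with given values $u_{t-1}=u$ and $b_t=b$. For each such $t$, choose an $(r-1,u+1)$-system $\{h_{t,1},\dots,h_{t,q}\}\subseteq F_t$, where $q=(u+1)M^{r-1}$. Among these indices,
$$h_{t,j}(x_{t'})=b\quad\text{for }t'<t,\qquad h_{t,j}(x_t)=1-b.$$
Color each pair $t<t'$ by the vector $(h_{t,j}(x_{t'}))_{j\in[q]}$. If there are sufficiently many indices, Ramsey's theorem gives a monochromatic set $T$ of size $\max(M,2^{d+1})$. There are two cases.

- Some entry $j$ of the common color is $1-b$. Then, for $t,t'\in T$, we have $h_{t,j}(x_{t'})\ne b$ exactly when $t'\ge t$. Binary search on these thresholds shatters a tree of depth $d+1$, a contradiction.
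- Every entry is $b$. Then $M$ of the chosen systems are the spokes of an $(r,u+1)$-system. It lies in $V_{t-1}$ for $t=\min T$, contradicting $u_{t-1}=u$.

This proves the claim.

For exceptional $t$, the induction hypothesis at rank $r$ gives
$$\rho_{F_t}(n-t)\le(u_{t-1}-u_t)\binom{n-t}r+O((n+1)^{r-1}).$$
For all other $t$, the statement at rank $r-1$ gives
$$\rho_{F_t}(n-t)\le u_{t-1}\binom{n-t}{r-1}+O((n+1)^{r-2}),$$
with no error term when $r=1$. By the claim, the errors sum to $O((n+1)^{r-1})$. By Pascal's identity, the main term in either case is at most
$$u_{t-1}\binom{n-t+1}r-u_t\binom{n-t}r.$$
These quantities telescope to at most $w\binom nr$, and (8) completes the proof. ∎

*Proof of Lemma 2.5.* Call $(r,w)$ *available* if $\mathcal H$ contains $(r,w)$-systems of every width. The pair $(0,1)$ is available. By Lemmas 2.1 and 2.10, there is a largest $r$ for which $(r,1)$ is available.

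For some width we then have $\mu_{r+1}(\mathcal H)=0$, so Lemma 2.11 gives $\rho_{\mathcal H}(n)=O(n^r)$. By Lemma 2.10, there is therefore a largest $w$ for which $(r,w)$ is available. For some width we have $\mu_r(\mathcal H)\le w$. Lemmas 2.10 and 2.11 now give the lower and upper estimates for $\rho_{\mathcal H}(n)$. ∎

## 3 Closure bounds in the worst case

Let $L^*(d,k)$ be the maximum of $\operatorname{Ldim}(G(\mathcal H_1,\dots,\mathcal H_k))$ over all rules $G$ and all classes with $\operatorname{Ldim}(\mathcal H_i)\le d$. The next proposition removes the factor of 2 left in [GT24] and identifies two further terms.

**Proposition 3.1.** *As $k\to\infty$, uniformly in $d\ge1$,*
$$L^*(d,k)=dk\log k+dk\log\log k+k\log\frac{d^d}{d!}+o(dk).$$

*Proof.* Put $\gamma_d=\frac1d\log(d^d/d!)$. Then $0\le\gamma_d\le\log e$, and $\gamma_d\to\log e$ as $d\to\infty$.

For the upper bound, write $N=L^*(d,k)=du$. We have $\sum_{i\le d}\binom Ni\le\binom{N+d}d\le(N+d)^d/d!$. Lemmas 2.1 and 2.7 therefore give
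$$u\le k\log(u+1)+k\gamma_d.$$
This implies $u\le(1+o(1))k\log k$. Substituting back gives $u\le k\log(k\log k)+k\gamma_d+o(k)$, uniformly in $d$.

For the lower bound with $d$ fixed, apply Proposition 2.6 to the subsets of $\mathbb N$ of size at most $d$. This class has Littlestone dimension $d$ and thicket shatter function $\sum_{i\le d}\binom ni$, so $(r,w)=(d,1)$.

To obtain uniformity, we combine these examples. If $\mathcal F$ and $\mathcal F'$ have disjoint domains, the class of functions that restrict to a member of each has dimension $\operatorname{Ldim}(\mathcal F)+\operatorname{Ldim}(\mathcal F')$, since the two games are played independently. This operation commutes with aggregation by parity. So lower bounds obtained with parity add as $d$ adds.

Given $0<\varepsilon<1$, choose $d_0$ with $\gamma_{d_0}\ge\log e-\varepsilon$. The finitely many $d\le d_0/\varepsilon$ have already been handled. Write any larger $d$ as a sum of copies of $d_0$ and fewer than $d_0$ ones. Then
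$$L^*(d,k)\ge dk\log(k\log k)+(d-d_0)k\gamma_{d_0}-o(dk)\ge dk\big(\log(k\log k)+\gamma_d-3\varepsilon-o(1)\big),$$
where the $o(1)$ does not depend on $d$. ∎

Finally, the tree in our lower bound cannot be replaced by a shattered set. The ordinary shatter function of the singletons is also $n+1$, so Dudley's counting argument bounds the VC dimension of their aggregates by $k\log k+k\log\log k+o(k)$. Here the second term is not attained.

**Observation 3.2.** *If $\mathcal H_1,\dots,\mathcal H_k$ are copies of the class of singletons, then for every $G$, the VC dimension of $G(\mathcal H_1,\dots,\mathcal H_k)$ is at most $k\log k+k\log\log\log k+O(k)$.*

*Proof.* Restrict to a shattered set of size $N$. For large $k$ we have $N\le2k\log k$, by Proposition 2.6. Put $\lambda=\log\log k$, and call a hypothesis *small* if it equals 1 on at most $N/(\lambda k)$ points. Distinct members of $\mathcal H_i$ have disjoint supports. So $\mathcal H_i$ has at most $N+1$ members, of which at most $\lambda k$ are not small.

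Fix a set of $j$ coordinates that use small hypotheses. Also fix the hypotheses in the other coordinates, for which there are at most $(\lambda k)^{k-j}$ choices. We bound the number of labelings that can then arise.

- If $j\le k/\lambda$, there are at most $(N+1)^j\le k^j2^{O(k)}$.
- If $j>k/\lambda$, compare with the labeling obtained by replacing the small hypotheses by 0. Every labeling differs from it on at most $jN/(\lambda k)$ points. For large $k$, the number of labelings is therefore at most
$$(e\lambda k/j)^{jN/(\lambda k)}\le(e\lambda^2)^{2j\log k/\lambda}\le k^j.$$

Summing over the $2^k$ sets of coordinates gives $2^N\le2^{O(k)}(\lambda k)^k$. ∎

## 4 Future work

Our estimates concern large $k$. For $k=2$ and $d\to\infty$, we do not know whether the counting bound gives the correct constant in $L^*(d,2)=\Theta(d)$.

Proposition 2.6 also maximizes over feature maps. When all $k$ experts must read the same feature, thicket density still gives an upper bound, but we do not know which parameter gives the true growth. Lastly, the threshold dimension is the other subject of [ABMS20] and [GGKM20], and one may ask for a class-by-class formula there as well.
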